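# A Short Proof of the Probabilistic Interpretation of Canonical Correlation Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the theorem of Bach and Jordan (2005) that expresses the maximum likelihood estimates of a two-view Gaussian latent variable model through canonical directions. The proof applies one projection lemma twice, once to each view. It uses no derivatives and no extremal theorem on eigenvalues. It finds every maximizer, including those with singular noise covariances, and it allows tied canonical correlations.

## 1 Introduction

Canonical correlation analysis (CCA) summarizes the dependence between two random vectors by a few pairs of directions (Hotelling, 1936). Bach and Jordan (2005, Theorem 2) showed that the same directions arise from fitting a Gaussian model with a shared latent variable. The model and its link with CCA also appear in inter-battery factor analysis (Browne, 1979, Klami et al., 2013) and in two-channel signal detection (Santamaria et al., 2017).

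In this note, we derive the theorem from one observation. After the two views are whitened, an optimal cross-covariance must be the sample cross-covariance multiplied on the right by an orthogonal projection. By symmetry, the same holds on the left. These two facts force it to be a partial sum of a singular value decomposition, and it only remains to keep the largest terms.

Section 2 reviews earlier proofs and the ideas that we borrow. Section 3 states the theorem, and Section 4 proves it.

## 2 Review: earlier proofs

Bach and Jordan (2005) adapt the method of Tipping and Bishop (1999). They differentiate the likelihood and analyze the stationary equations in six lemmas. They then invoke a lower bound, with its equality case, on the determinant of a matrix compressed to a subspace.

The shortest earlier route that we know goes through reduced-rank regression (Anderson, 1951, Tso, 1981, Johansen, 1995). One factors the density as $p(x_2)p(x_1|x_2)$ and writes the regression matrix as $\alpha\beta^\top$. One then fits $p(x_2)$, the matrix $\alpha$ and the residual covariance. In the notation of Section 3, a determinant identity reduces what is left to

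$$\min_{\beta}\ \frac{|\beta^\top(\widetilde\Sigma_{22}-\widetilde\Sigma_{21}\widetilde\Sigma_{11}^{-1}\widetilde\Sigma_{12})\beta|}{|\beta^\top\widetilde\Sigma_{22}\beta|}, \tag{1}$$

over $m_2\times d$ matrices of rank $d$. This problem requires a further result: the Poincaré separation theorem, a Taylor expansion argument, or the expansion in minors given by Hansen (2008). To obtain all estimates, one must also settle the equality case and convert the regression parameters back into a joint covariance matrix.

In the proof below, a single trace identity replaces the regression calculations and yields the joint covariance directly. Exchanging the two views then replaces the extremal result needed for Eq. (1), together with its equality case.

Both steps have classical antecedents. Lemma 1 is the regression fit for fixed $\beta$, obtained by the principle behind covariance selection (Dempster, 1972): where the inverse covariance vanishes, the likelihood ignores the sample covariance. The symmetry step is the counterpart of a familiar argument for least-squares low-rank approximation (cf. Eckart and Young, 1936). Our contribution is to combine them into a proof of this theorem, which we have not seen done elsewhere.

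## 3 CCA and maximum likelihood

### 3.1 Canonical directions

We observe $n$ i.i.d. copies of $x=(x_1,x_2)\in\mathbb R^{m_1}\times\mathbb R^{m_2}$, and we set $m=m_1+m_2$. Let $\tilde\mu=(\tilde\mu_1,\tilde\mu_2)$ be the sample mean. Let $\widetilde\Sigma$ be the sample covariance matrix, normalized by $1/n$, with blocks $\widetilde\Sigma_{kl}$. We write $|A|$ for the determinant and $\|A\|$ for the spectral norm.

Assume that $\widetilde\Sigma$ is invertible. The *canonical correlations* $\rho_1\geqslant\rho_2\geqslant\cdots$ are the singular values of

$$C=\widetilde\Sigma_{11}^{-1/2}\,\widetilde\Sigma_{12}\,\widetilde\Sigma_{22}^{-1/2}.$$

Fix $1\leqslant d\leqslant\min\{m_1,m_2\}$, assume that $\rho_d>0$, and let $P_d=\operatorname{diag}(\rho_1,\dots,\rho_d)$. Choose orthonormal eigenvectors of $C^\top C$ with eigenvalues $\rho_1^2,\dots,\rho_d^2$ as the columns of $V_{2d}$, and put $V_{1d}=CV_{2d}P_d^{-1}$. The columns of $V_{1d}$ are also orthonormal, and the two matrices hold $d$ leading pairs of singular vectors of $C$. The first $d$ *canonical directions* are the columns of

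$$U_{kd}=\widetilde\Sigma_{kk}^{-1/2}V_{kd},\qquad k=1,2.$$

### 3.2 The latent variable model

**Theorem 1 (Bach and Jordan, 2005)** *Suppose that $\widetilde\Sigma$ is invertible and $\rho_d>0$. Consider the model*

$$\begin{aligned} z&\sim\mathcal N(0,I_d),\\ x_k|z&\sim\mathcal N(W_kz+\mu_k,\Psi_k),\qquad W_k\in\mathbb R^{m_k\times d},\quad\Psi_k\succcurlyeq0,\quad k=1,2,\end{aligned}$$

*with $x_1$ and $x_2$ independent given $z$. The parameters maximize the likelihood if and only if*

$$\mu_k=\tilde\mu_k,\qquad W_k=\widetilde\Sigma_{kk}U_{kd}M_k,\qquad \Psi_k=\widetilde\Sigma_{kk}-W_kW_k^\top,\qquad k=1,2,$$

*for some choice of the first $d$ canonical directions and some $M_1,M_2\in\mathbb R^{d\times d}$ satisfying*

$$M_1M_2^\top=P_d,\qquad\|M_1\|\leqslant1,\qquad\|M_2\|\leqslant1.$$

The original statement assumes that all canonical correlations are distinct and nonzero. In that case the only freedom in the directions is the sign of each pair, which can be absorbed into $M_1$ and $M_2$. The norm bounds are non-strict because the model allows singular $\Psi_k$. For example, $M_1=I$ and $M_2=P_d$ give a maximizer.

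## 4 Proof of Theorem 1

We first find the optimal covariance matrices of $x$, and then the parameters that produce them.

Replacing each $x_k$ by $\widetilde\Sigma_{kk}^{-1/2}x_k$ transforms the parameters bijectively and shifts the log likelihood by a constant. We may therefore assume that

$$\widetilde\Sigma=\Gamma(C),\qquad\text{where}\qquad\Gamma(A)=\begin{pmatrix}I&A\\A^\top&I\end{pmatrix}.$$

Taking a Schur complement shows that $|\Gamma(A)|=|I-A^\top A|$, and that $\Gamma(A)\succ0$ exactly when $\|A\|<1$. In particular, $\|C\|<1$.

Under the model, $x$ is Gaussian with mean $\mu=(\mu_1,\mu_2)$ and covariance $\Sigma$, where

$$\Sigma_{kk}=W_kW_k^\top+\Psi_k,\qquad\Sigma_{12}=W_1W_2^\top. \tag{2}$$

A singular $\Sigma$ has likelihood zero, since the data lie in no proper affine subspace. For $\Sigma\succ0$, the log likelihood multiplied by $-2/n$ is

$$m\log2\pi+\ell(\Sigma)+(\tilde\mu-\mu)^\top\Sigma^{-1}(\tilde\mu-\mu),\qquad\text{where}\qquad\ell(\Sigma)=\log|\Sigma|+\operatorname{tr}\Sigma^{-1}\Gamma(C).$$

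This forces $\mu=\tilde\mu$. By Eq. (2), every invertible model covariance belongs to

$$\mathcal F=\{\Sigma\succ0:\operatorname{rank}\Sigma_{12}\leqslant d\},$$

and we minimize $\ell$ over this set.

**Lemma 1** *Let $\Sigma\succ0$ and $B=\Sigma_{12}\Sigma_{22}^{-1}$. If $Q$ is an orthogonal projection with $BQ=B$, then*

$$\ell(\Sigma)\geqslant m+\log|\Gamma(CQ)|,$$

*with equality if and only if $\Sigma=\Gamma(CQ)$.*

**Proof** Let $K=\Sigma^{-1}$ and $T=\Gamma(CQ)$. We have $T\succ0$ because $\|CQ\|<1$. The upper right block of $K\Sigma=I$ gives $K_{12}=-K_{11}B$, so $K_{12}Q=K_{12}$. Hence

$$\operatorname{tr}K\Gamma(C)=\operatorname{tr}K+2\operatorname{tr}K_{12}C^\top=\operatorname{tr}K+2\operatorname{tr}K_{12}QC^\top=\operatorname{tr}KT.$$

If $t_1,\dots,t_m>0$ are the eigenvalues of $K^{1/2}TK^{1/2}$, it follows that

$$\ell(\Sigma)-m-\log|T|=\sum_{i=1}^m(t_i-1-\log t_i)\geqslant0.$$

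The sum vanishes exactly when every $t_i$ equals one, that is, when $\Sigma=T$. ■

Let $\mathcal Q$ be the compact set of $m_2\times m_2$ orthogonal projections of rank at most $d$. For $Q\in\mathcal Q$, the matrix $\Gamma(CQ)$ lies in $\mathcal F$ and satisfies the hypothesis of Lemma 1 with $B=CQ$. Thus

$$\ell(\Gamma(CQ))=m+\log|\Gamma(CQ)|=m+\log|I-QC^\top CQ|. \tag{3}$$

**Lemma 2** *The function $\ell$ attains its minimum on $\mathcal F$. Every minimizer equals $\Gamma(CQ)$ for some $Q\in\mathcal Q$ that commutes with $C^\top C$.*

**Proof** Given $\Sigma\in\mathcal F$, let $Q\in\mathcal Q$ be the projection onto the row space of $\Sigma_{12}\Sigma_{22}^{-1}$. By Lemma 1 and Eq. (3), either $\Sigma=\Gamma(CQ)$ or $\ell(\Sigma)>\ell(\Gamma(CQ))$. The function in Eq. (3) is continuous on the compact set $\mathcal Q$. The minimum is therefore attained, and every minimizer has the form $\Sigma=\Gamma(CQ)$.

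Now exchange the roles of $x_1$ and $x_2$, which replaces $C$ by $C^\top$. The same minimizer must satisfy $\Sigma_{21}=C^\top Q'$ for an $m_1\times m_1$ orthogonal projection $Q'$. Thus

$$CQ=\Sigma_{12}=Q'C.$$

It follows that $C^\top CQ=C^\top Q'C$ is symmetric, so it equals its transpose $QC^\top C$. ■

The projections in $\mathcal Q$ that commute with $C^\top C$ are those onto the span of $r\leqslant d$ orthonormal eigenvectors of $C^\top C$. If the corresponding eigenvalues are $\lambda_1,\dots,\lambda_r$, then Eq. (3) equals

$$m+\sum_{i=1}^r\log(1-\lambda_i).$$

Since $\rho_d>0$, this is smallest exactly when $r=d$ and the eigenvalues are $\rho_1^2,\dots,\rho_d^2$. Equivalently, $Q=V_{2d}V_{2d}^\top$ for some choice of $V_{2d}$. The minimizers of $\ell$ on $\mathcal F$ are therefore precisely the matrices

$$\Sigma=\Gamma(V_{1d}P_dV_{2d}^\top). \tag{4}$$

By Eq. (2), the parameters produce such a matrix if and only if

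$$W_1W_2^\top=V_{1d}P_dV_{2d}^\top\qquad\text{and}\qquad\Psi_k=I-W_kW_k^\top\succcurlyeq0,\quad k=1,2.$$

The first equation implies that the column space of $W_k$ contains that of $V_{kd}$. Since $W_k$ has only $d$ columns, the two spaces coincide, and $W_k=V_{kd}M_k$ for a $d\times d$ matrix $M_k$. The first equation then reads $M_1M_2^\top=P_d$, and the condition $\Psi_k\succcurlyeq0$ reads $\|M_k\|\leqslant1$.

These conditions hold for $M_1=M_2=P_d^{1/2}$, so the model attains the minimum over $\mathcal F$. They consequently describe all of its maximum likelihood estimates. Returning to the original coordinates gives $W_k=\widetilde\Sigma_{kk}^{1/2}V_{kd}M_k=\widetilde\Sigma_{kk}U_{kd}M_k$ and $\Psi_k=\widetilde\Sigma_{kk}-W_kW_k^\top$. This proves Theorem 1. ■

### 4.1 Low-rank cross-covariance

In the original coordinates, Eq. (4) says that the maximum likelihood covariance under the constraint $\operatorname{rank}\Sigma_{12}\leqslant d$ has blocks

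$$\Sigma_{kk}=\widetilde\Sigma_{kk},\qquad\Sigma_{12}=\widetilde\Sigma_{11}U_{1d}P_dU_{2d}^\top\widetilde\Sigma_{22}.$$

This is Theorem 3 of Bach and Jordan (2005), obtained here as an intermediate step. The maximal log likelihood is

$$-\frac n2\Big(m\log2\pi e+\log|\widetilde\Sigma_{11}|+\log|\widetilde\Sigma_{22}|+\sum_{i=1}^d\log(1-\rho_i^2)\Big).$$

### 4.2 Posterior distributions

For completeness, we derive the posterior moments of $z$ at a maximum likelihood estimate. Let $y_k=U_{kd}^\top(x_k-\tilde\mu_k)$ be the canonical variates, and set

$$y=\begin{pmatrix}y_1\\y_2\end{pmatrix},\quad M=\begin{pmatrix}M_1\\M_2\end{pmatrix},\quad V=\begin{pmatrix}V_{1d}&0\\0&V_{2d}\end{pmatrix},\quad G=\begin{pmatrix}I&P_d\\P_d&I\end{pmatrix}.$$

In whitened coordinates, $\operatorname{cov}(x,z)=VM$. Eq. (4) gives $\Sigma V=VG$, and hence $\Sigma^{-1}V=VG^{-1}$. Gaussian conditioning yields¹

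$$\begin{aligned}E(z|x_k)&=M_k^\top y_k,&\operatorname{var}(z|x_k)&=I-M_k^\top M_k,\\E(z|x_1,x_2)&=M^\top G^{-1}y,&\operatorname{var}(z|x_1,x_2)&=I-M^\top G^{-1}M.\end{aligned}$$

Each $M_k$ is invertible because $M_1M_2^\top=P_d$. Thus $E(z|x_k)$ is the CCA projection of $x_k$, up to a change of basis.

¹ These formulas correct two misprints in the April 2005 version of the report. It has $M_kM_k^\top$ in place of $M_k^\top M_k$, and it omits the minus sign in the off-diagonal blocks $-(I-P_d^2)^{-1}P_d$ of $G^{-1}$.
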